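\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Reduce}{\textnormal{\textsc{Reduce}}}

\title{Relational $k$-means Clustering via Products of Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Moseley, Pruhs, Samadian and Wang: the join of an acyclic relational database can be clustered within a constant factor of the optimal $k$-means cost in polynomial time, even when the join has exponentially many rows.

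The proof rests on the observation that the Cartesian product of two coresets is a coreset of the Cartesian product. One can therefore run the textbook dynamic program that counts the rows of a join, with a small weighted point set in place of each count. The analysis uses the triangle inequality, one Chernoff bound, and induction over the tables.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The data for a learning task is often spread over the tables $T_1,\ldots,T_m$ of a \textbf{relational database}. There are $d$ real-valued features, and table $T_i$ is a set of at most $n$ rows over a subset $F_i\subseteq[d]$ of them. The data points are the rows of the \textbf{join}, or \textbf{design matrix},
\[
J=T_1\Join\cdots\Join T_m=\{x\in\R^d : x|_{F_i}\in T_i \text{ for every } i\}.
\]
The number $N=|J|$ is at most $n^d$, and it can be exponential in the size of the tables.

The database is \textbf{acyclic} if its tables can be arranged as the nodes of a \textbf{join tree}, in which the tables containing any one feature form a connected subtree. A \textbf{relational algorithm} must run in polynomial time on acyclic databases, so it cannot afford to write $J$ down.

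\medskip
\noindent\textbf{Relational Algorithms for $k$-means:}
The $k$-means problem asks for a set $C$ of at most $k$ \textbf{centers} in $\R^d$ that minimizes $\cost(J,C)=\sum_{x\in J}\dist(x,C)^2$, where $\dist(x,C)=\min_{c\in C}\norm{x-c}$. Write $\opt(J)$ for the minimum.

Moseley, Pruhs, Samadian and Wang~\cite{MPSW} gave a relational $O(1)$-approximation for this problem. They first simulate $k$-means++ on $J$, by rejection sampling from a distribution built on a laminar family of boxes. The sampled centers would ordinarily be weighted by the sizes of their clusters, but they prove that these sizes are NP-hard to approximate. They therefore compute substitute weights by approximate counting and sampling in nested balls, and justify these weights with a flow on the points of $J$.

\begin{mdframed}
\noindent\textbf{The Question:} Can $J$ be clustered without counting or sampling its points inside any geometric region?
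\end{mdframed}

\medskip
\noindent\textbf{Overview of Results:}
We show that it can, and obtain a much shorter proof of the main theorem of~\cite{MPSW}. Like that paper, we call a constant-factor algorithm for $k$-means on explicitly listed weighted points. Let $\alpha$ be its approximation ratio (Lemma~\ref{lem:explicit}).

\begin{theorem}
\label{thm:main}
There is a randomized algorithm that takes an acyclic database with nonempty join $J$, an integer $k\ge1$, and $\epsilon,\delta\in(0,1)$, and returns a set $C$ of at most $k$ rows of $J$. It runs in time polynomial in $m,d,n,k,1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$,
\[
\cost(J,C)\le(2+\epsilon)\,\alpha\,\opt(J).
\]
\end{theorem}

Taking $\epsilon=1/2$ and $\delta=(2n)^{-\rho d}\le N^{-\rho}$, for any constant $\rho>0$, gives Theorem~1.1 of~\cite{MPSW}.\footnote{The time bounds of~\cite{MPSW} are also polynomial in $m$. This parameter matters only for a preprocessing step. A table whose features all occur in one other table can be used to filter that table and then dropped, and in an acyclic database at most $d$ tables survive.} Time is counted in arithmetic operations. Appendix~\ref{app:time} treats bit complexity, near-linear dependence on $n$, and cyclic databases.

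\medskip
\noindent\textbf{Overview of Techniques:}
An acyclic join can be assembled from single points by polynomially many unions and Cartesian products. We carry out this assembly, and whenever a set grows too large we replace it by a \textbf{coreset}, a small weighted subset with nearly the same costs. Every set that we shrink is listed explicitly, so ordinary importance sampling suffices. Unions and products both preserve coresets, and the errors add up to one small term per table.

\medskip
\noindent\textbf{Paper Organization:}
Section~\ref{sec:warmup} shows the idea on cross products. Section~\ref{sec:background} covers earlier work and the standard facts we use. Section~\ref{sec:coresets} explains how to combine and shrink coresets. Section~\ref{sec:algorithm} gives the relational algorithm, and Section~\ref{sec:analysis} analyzes it.

\section{Warm-up: Clustering a Cross Product}
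\label{sec:warmup}

Suppose that two tables $A$ and $B$ have no feature in common, so that $J=A\times B$. For each row $b\in B$ and each set $C$ of centers,
\[
\cost(A\times\{b\},\,C)=\cost\bigl(A\times\{0\},\,C-(0,b)\bigr).
\]
Let $A'$ be a weighted subset of $A$ such that $A'\times\{0\}$ has nearly the same cost as $A\times\{0\}$ for every choice of $k$ centers. By the identity above, this one set $A'$ serves for every $b$. Summing over $b$ shows that $A'\times B$ has nearly the same costs as $A\times B$. We may then replace $B$ by a coreset $B'$ in the same way. For a product of $m$ tables, we multiply in one table at a time and shrink the result each time, with relative error about $\epsilon/m$.

Cluster sizes are already hard to approximate on cross products~\cite{MPSW}. This is no obstacle, because we preserve only the total cost of a set of centers.

\section{Related Work and Background}
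\label{sec:background}

\noindent\textbf{Related Work on Relational Clustering:}
Curtin et al.~\cite{Rkmeans} cluster groups of features separately and take the product of the sets of centers, which can be exponentially large. Chen et al.~\cite{CYHD} repeatedly multiply and shrink sets of $k$-center representatives, and obtain coresets with additive error. Esmailpour and Sintos~\cite{ES24,ES26} improve both the ratio and the running time of~\cite{MPSW} when $m$ and $d$ are constants. Their algorithms count and sample in boxes, and the bounds for their grids and search trees are exponential in $d$. We know of no earlier proof, other than the one in~\cite{MPSW}, that gives a constant factor in time polynomial in all the parameters.

\medskip
\noindent\textbf{Sources of the Techniques:}
The dynamic program on the join tree is classical~\cite{Yannakakis,FAQ}. The closest precedent for our use of it is due to Abo Khamis et al.~\cite{AIMPS}. They run it on multisets of real numbers, compress after every sum and product, and bound the accumulated error, in order to count the rows satisfying one additive inequality. That algorithm is a subroutine in~\cite{MPSW}. We follow its pattern with sets of points. Bhattacharyya et al.~\cite{BCFM} also multiply coresets and sparsify the product, to estimate total variation distance between probabilistic circuits.

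Merging and shrinking clustering coresets under unions is due to Har-Peled and Mazumdar~\cite{HM}. Our shrinking step is the sensitivity sampling of Langberg and Schulman~\cite{LS} and Feldman and Langberg~\cite{FL}; see also~\cite{BLK}. We prove the version we need. The contribution here is the observation that $k$-means coresets survive products, so that these tools alone give Theorem~\ref{thm:main}.

\medskip
\noindent\textbf{Building Blocks:}
A \textbf{weighted set} is a function $P:\R^F\to\R_{\ge0}$ with finite support, where $F\subseteq[d]$. We write $x\in P$ if $P(x)>0$, and $|P|$ for the number of such points. An ordinary set has unit weights. For a function $g$, let
\[
P[g]=\sum_{x\in P}P(x)\,g(x).
\]
Let $\cost(P,C)=P[\dist(\cdot,C)^2]$, and let $\opt(P)$ be its minimum over all sets of at most $k$ centers in $\R^F$.

A join tree of an acyclic database can be computed in polynomial time~\cite{YO}. Beyond this we use three standard facts, none of which involves databases. The first follows from local search~\cite{Kanungo,GT}. For completeness, Appendix~\ref{app:omitted} proves the first two.

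\begin{lemma}
\label{lem:explicit}
There are a constant $\alpha\ge1$ and a deterministic algorithm $\cA$ that, given a nonempty weighted set $P$ as a list, returns at most $k$ points of $P$ with $\cost(P,\cA(P))\le\alpha\,\opt(P)$. Its running time is polynomial in $|P|$, $d$ and $k$.
\end{lemma}

\begin{lemma}
\label{lem:discrete}
Every nonempty weighted set $P$ contains a set $O$ of at most $k$ points with $\cost(P,O)\le2\,\opt(P)$.
\end{lemma}

\begin{lemma}[Chernoff bound]
\label{lem:chernoff}
Let $X$ be a sum of independent random variables with values in $[0,1]$, and let $\mu=\mathbf{E}[X]$. Then $\Pr[\,|X-\mu|>t\mu\,]\le2\exp(-t^2\mu/3)$ for $0<t\le1$.
\end{lemma}

\section{The Coreset Construction}
\label{sec:coresets}

\subsection{Combining Coresets}

For each feature $f$, fix one table containing $f$ and call it the \textbf{owner} of $f$. Let $V_f$ be the set of values that $f$ takes in its owner, so $|V_f|\le n$. For $F\subseteq[d]$ let $G_F=\prod_{f\in F}V_f$. The set $G_\emptyset$ consists of the empty vector, and $J\subseteq G_{[d]}$. A weighted set \textbf{on $F$} is one whose points lie in $G_F$. The sets $G_F$ appear only in the analysis, where they leave us finitely many costs to preserve.

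\begin{definition}
\label{def:coreset}
A \textbf{test} on $F$ is a function $g:G_F\to\R_{\ge0}$ of the form
\[
g(x)=\dist\bigl((x,z),C\bigr)^2,\qquad\text{where } z\in G_{[d]\setminus F},\quad C\subseteq G_{[d]},\quad 1\le|C|\le k.
\]
For weighted sets $P$ and $Q$ on $F$, we write $Q\approx_\eta P$ if $e^{-\eta}P[g]\le Q[g]\le e^{\eta}P[g]$ for every test $g$ on $F$.
\end{definition}

Thus a test fills in the missing features in one fixed way and measures the squared distance to $C$. There are at most $n^{d(k+1)}$ tests on $F$.

Weighted sets on the same features are added pointwise, and an empty sum is the empty set. Weighted sets on disjoint sets of features are multiplied by $(P\times P')(x,x')=P(x)P'(x')$.

\begin{lemma}
\label{lem:combine}
The relation $\approx$ obeys the following rules.
\renewcommand{\labelenumi}{\Alph{enumi}.}
\begin{enumerate}
\item If $Q'\approx_{\eta'}Q$ and $Q\approx_\eta P$, then $Q'\approx_{\eta+\eta'}P$.
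\item If $Q_i\approx_\eta P_i$ on $F$ for every $i$, then $\sum_iQ_i\approx_\eta\sum_iP_i$.
\item If $Q\approx_\eta P$ on $F$ and $Q'\approx_{\eta'}P'$ on $F'$, where $F\cap F'=\emptyset$, then $Q\times Q'\approx_{\eta+\eta'}P\times P'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rules A and B follow by chaining and by adding the defining inequalities. For rule C, let $g$ be a test on $F\cup F'$. For each $x'\in G_{F'}$, the function $g(\cdot,x')$ is a test on $F$. Hence the sums
\[
(Q\times Q')[g]=\sum_{x'}Q'(x')\,Q[g(\cdot,x')]
\qquad\text{and}\qquad
(P\times Q')[g]=\sum_{x'}Q'(x')\,P[g(\cdot,x')]
\]
agree term by term within a factor $e^\eta$. So $Q\times Q'\approx_\eta P\times Q'$. By symmetry $P\times Q'\approx_{\eta'}P\times P'$, and rule A finishes the proof.
\end{proof}

\subsection{Sampling}

Fix an accuracy $\eta\in(0,1)$ and a failure probability $\beta\in(0,1)$, and put
\[
s=\left\lceil\frac{144\,\alpha k}{\eta^2}\,\ln\frac{2n^{d(k+1)}}{\beta}\right\rceil .
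\]

\noindent\textbf{Algorithm Description:}
The procedure $\Reduce(P)$ takes an explicitly listed weighted set $P$. If $|P|\le s$, it returns $P$. Otherwise it does the following.
\begin{itemize}
\item Compute $B=\cA(P)$ and $\Delta=\cost(P,B)$. Since $|P|>s\ge k$, we have $\Delta>0$.
\item Assign each $x\in P$ to a nearest center $b(x)\in B$, and let $W(x)$ be the total weight assigned to $b(x)$. Set
\[
\sigma(x)=\frac{\norm{x-b(x)}^2}{\Delta}+\frac1{W(x)}
\qquad\text{and}\qquad Z=P[\sigma].
\]
\item Draw $x_1,\ldots,x_s$ independently, each equal to $x$ with probability $P(x)\sigma(x)/Z$. Return the weighted set to which the $j$th draw contributes weight $Z/(s\,\sigma(x_j))$ at the point $x_j$.
\end{itemize}

\begin{lemma}
\label{lem:reduce}
Let $P$ be a weighted set on $F$ and let $Q=\Reduce(P)$. Then $|Q|\le s$, and $Q\approx_\eta P$ with probability at least $1-\beta$.
\end{lemma}

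\begin{proof}
The size bound is immediate, and we may assume $|P|>s$. The first term of $\sigma$ contributes $1$ to $Z$, and the second contributes $1$ per cluster. So $Z\le k+1\le2k$.

Fix a test $g$ with centers $C$, and let $C|_F$ be their projection to $\R^F$. Projection does not increase distances, so
\begin{equation}
\label{eq:lower}
P[g]\ge\cost(P,C|_F)\ge\opt(P)\ge\Delta/\alpha>0.
\end{equation}
If $x,y\in P$ are assigned to the same center $b$, the triangle inequality gives $\sqrt{g(x)}\le\norm{x-b}+\norm{y-b}+\sqrt{g(y)}$, and therefore
\[
g(x)\le3\norm{x-b}^2+3\norm{y-b}^2+3g(y).
\]
Average this over the points $y$ in the cluster of $x$, with weights $P(y)/W(x)$. Using~\eqref{eq:lower} in the last step, we get
\begin{equation}
\label{eq:sensitivity}
g(x)\le3\norm{x-b(x)}^2+\frac{3(\Delta+P[g])}{W(x)}
\le3(\Delta+P[g])\,\sigma(x)\le6\alpha\,P[g]\,\sigma(x).
\end{equation}

By~\eqref{eq:sensitivity} and $Z\le2k$, the independent random variables
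\[
X_j=\frac{Z\,g(x_j)}{12\alpha k\,P[g]\,\sigma(x_j)}
\]
lie in $[0,1]$. Their sum $X$ has mean $\mu=s/(12\alpha k)$, and $Q[g]/P[g]=X/\mu$. By Lemma~\ref{lem:chernoff}, this ratio lies in $[1-\eta/2,\,1+\eta/2]\subseteq[e^{-\eta},e^\eta]$ except with probability at most
\[
2\exp\left(-\frac{\eta^2s}{144\,\alpha k}\right)\le\frac{\beta}{n^{d(k+1)}}.
\]
A union bound over the tests completes the proof.
\end{proof}

\section{Clustering the Join}
\label{sec:algorithm}

Two rows $r$ and $u$ \textbf{match}, written $u\sim r$, if they agree on all the features they share. We run $\Reduce$ with $\eta=\epsilon/(8m)$ and $\beta=\delta/(mn)$, using fresh randomness in every call.

\medskip
\noindent\textbf{Algorithm Description:}
The algorithm keeps a weighted set $Q_r$ for each row $r$ of each table.
\begin{enumerate}
\item Compute a join tree. For each table $T$ and row $r\in T$, let $Q_r$ be a single point of weight $1$, namely $r$ restricted to the features that $T$ owns.
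\item While the tree has more than one node, choose a leaf $U$ and let $T$ be its neighbor. \textbf{Merge} $U$ into $T$ by setting
\begin{equation}
\label{eq:merge}
Q_r\gets\Reduce\Bigl(Q_r\times\sum_{u\in U:\ u\sim r}Q_u\Bigr)\qquad\text{for every } r\in T,
\end{equation}
and then delete $U$ from the tree.
\item Let $Q=\sum_rQ_r$, summed over the rows of the remaining table. Return $C=\cA(Q)$.
\end{enumerate}

\noindent\textbf{Runtime Analysis:}
Every stored set has at most $s$ points. So there are at most $mn$ calls to $\Reduce$, each on at most $ns^2$ points, and $|Q|\le ns$. Since
\[
s=O\bigl(km^2\epsilon^{-2}\,(dk\log n+\log(2mn/\delta))\bigr),
\]
the running time is polynomial on every execution.

\section{Analysis of the Clustering Algorithm}
\label{sec:analysis}

We compare the algorithm with its \textbf{exact version}, which performs the same merges but omits $\Reduce$ from~\eqref{eq:merge}. Write $P_r$ and $P$ for the sets that the exact version has in place of $Q_r$ and $Q$.

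The \textbf{region} $R(T)$ of a table $T$ consists of $T$ and all tables merged into it so far, directly or indirectly. The regions of the remaining tables are disjoint subtrees of the original join tree. For $r\in T$, both $P_r$ and $Q_r$ are weighted sets on the features owned by the tables of $R(T)$. In particular, the two factors in~\eqref{eq:merge} have disjoint features.

\begin{lemma}
\label{lem:exact}
The exact version ends with $P=J$.
\end{lemma}

\begin{proof}
A \emph{selection} for a region picks one row from each of its tables, so that the rows picked at adjacent tables match. The \emph{point} of the selection takes the value of each owned feature from the row picked at its owner. We claim that, for $r\in T$, the weight $P_r(x)$ is the number of selections for $R(T)$ that pick $r$ and have point $x$.

This holds after Step~1. When $U$ is merged into $T$, the edge $TU$ is the only edge of the join tree between $R(T)$ and $R(U)$. So a selection for the combined region that picks $r$ consists of a selection for $R(T)$ that picks $r$ and a selection for $R(U)$ that picks some $u\sim r$. These pairs are counted by $P_r\times\sum_{u\sim r}P_u$, which proves the claim.

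The last region is the whole tree. The tables containing any one feature are connected, so all rows of a selection agree on that feature. Hence the selections are exactly the tuples $(x|_{F_1},\ldots,x|_{F_m})$ with $x\in J$, and the point of such a tuple is $x$.
\end{proof}

\begin{lemma}
\label{lem:error}
With probability at least $1-\delta$, we have $Q\approx_{m\eta}J$.
\end{lemma}

\begin{proof}
Conditioned on everything that precedes it, a call to $\Reduce$ violates the conclusion of Lemma~\ref{lem:reduce} with probability at most $\beta$. So all calls succeed with probability at least $1-mn\beta=1-\delta$. In that event we show by induction that, for every remaining table $T$ and every $r\in T$,
\[
Q_r\approx_{(|R(T)|-1)\eta}P_r .
\]
After Step~1 the two sets are equal. Consider a merge with $|R(T)|=a$ and $|R(U)|=b$. By rule B of Lemma~\ref{lem:combine}, the sum in~\eqref{eq:merge} has error $(b-1)\eta$. By rule C, the product has error $(a+b-2)\eta$. By rule A, the output of $\Reduce$ has error $(a+b-1)\eta$, as required. A final use of rule B gives $Q\approx_{m\eta}P$, and $P=J$ by Lemma~\ref{lem:exact}.
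\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time was bounded in Section~\ref{sec:algorithm}. Since $\Reduce$ never creates a point and never empties a nonempty set, $Q$ is a nonempty weighted subset of $P=J$. Hence $C\subseteq J$. By Lemma~\ref{lem:discrete}, some set $O\subseteq J$ of at most $k$ points has $\cost(J,O)\le2\,\opt(J)$. Both $\dist(\cdot,C)^2$ and $\dist(\cdot,O)^2$ are tests on $[d]$. So, in the event of Lemma~\ref{lem:error},
\begin{align*}
\cost(J,C)&\le e^{m\eta}\,\cost(Q,C) &&\text{[Lemma~\ref{lem:error}]}\\
&\le e^{m\eta}\alpha\,\cost(Q,O) &&\text{[Lemma~\ref{lem:explicit}]}\\
&\le e^{2m\eta}\alpha\,\cost(J,O) &&\text{[Lemma~\ref{lem:error}]}\\
&\le(2+\epsilon)\,\alpha\,\opt(J) &&\text{[$e^{2m\eta}=e^{\epsilon/4}\le1+\epsilon/2$].}\qedhere
\end{align*}
\end{proof}

\appendix

\section{Omitted Proofs}
\label{app:omitted}

Both results in this appendix are known.

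\begin{proof}[Proof of Lemma~\ref{lem:discrete}]
Let $K$ be a cluster of an optimal solution, with total weight $w$ and centroid $c$. Replace its center by the point $y\in K$ nearest to $c$. Then
\[
\sum_{x\in K}P(x)\norm{x-y}^2=\sum_{x\in K}P(x)\norm{x-c}^2+w\norm{y-c}^2\le2\sum_{x\in K}P(x)\norm{x-c}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explicit}]
We use single-swap local search~\cite{Arya,Kanungo}, with the analysis of~\cite{GT}. Starting it from the reverse greedy solution~\cite{CKY} makes the number of steps independent of the weights.

Let $p=|P|$. If $p\le k$, return all the points. Otherwise let $S$ consist of all $p$ points, and repeatedly delete the center whose removal costs least, until $k$ remain. Then, $2k(p+3)$ times, replace $S$ by a cheapest set of $k$ points of $P$ that keeps at least $k-1$ points of $S$.

By Lemma~\ref{lem:discrete}, some set $O$ of exactly $k$ points of $P$ has cost $\phi\le2\,\opt(P)$. For the current $S$, write $\psi=\cost(P,S)$, and let $\pi(o)$ be a center of $S$ nearest to $o\in O$. For $x\in P$, let $o_x$ be a nearest center in $O$, and put $a_x=\dist(x,S)$ and $b_x=\dist(x,O)$. The triangle inequality gives
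\begin{equation}
\label{eq:reroute}
\norm{x-\pi(o_x)}\le b_x+\dist(o_x,S)\le a_x+2b_x.
\end{equation}
While $|S|>k$, some center lies outside $\pi(O)$. By~\eqref{eq:reroute}, deleting it leaves cost at most $2\psi+8\phi$. So the deletions end with $\psi\le2^{p+3}\phi$.

Now let $|S|=k$, and let $k_0,k_1,k_2$ count the centers of $S$ with no preimage, one preimage, and several preimages under $\pi$. From $k_1+2k_2\le k$ we get $k_2\le k_0$, and so $k-k_1\le2k_0$. We can therefore choose $r(o)\in S$ for each $o\in O$ so that $\pi^{-1}(r(o))\subseteq\{o\}$ and no center is chosen more than twice.

When $r(o)$ is swapped for $o$, send the points with $o_x=o$ to $o$. Send every other point served by $r(o)$ to $\pi(o_x)$, which is still present. By~\eqref{eq:reroute}, the changes in cost caused by these $k$ swaps sum to at most
\[
\phi-\psi+2\sum_xP(x)\bigl(4b_x^2+4a_xb_x\bigr)\le41\phi-\psi/2,
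\]
where we used $8a_xb_x\le a_x^2/2+32b_x^2$. Hence the cost $\psi'$ after one round satisfies $\psi'-82\phi\le(1-\frac1{2k})(\psi-82\phi)$. After $2k(p+3)$ rounds the cost is at most $83\phi$, so $\alpha=166$ suffices.
\end{proof}

\section{Remarks on the Running Time}
\label{app:time}

\noindent\textbf{Bit Complexity:}
Suppose the entries of the tables are rational. The coordinates of stored points are copied from the tables, so only the weights need attention. In $\Reduce$ we have $1\le Z\le2k$ and $1/W(x)\le\sigma(x)\le2/P(x)$. A call therefore multiplies the total weight by at most $2k$ and divides the smallest weight by at most $2s$. By the induction of Lemma~\ref{lem:error}, all weights lie between $(2s)^{-m}$ and $(2kn)^m$.

Round each weight returned by $\Reduce$ to $O(\log(1/\eta))$ significant bits, changing it by a factor of at most $e^\eta$. This widens the range above by a factor of at most $e^{m\eta}$ at each end. It also doubles the error per call, which we offset by halving $\eta$. All numbers now have polynomial length, and each draw can be made from polynomially many fair bits with exponentially small error. So the algorithm also runs in polynomial time in the bit model.

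\medskip
\noindent\textbf{Near-Linear Dependence on $n$:}
In a merge, group the rows of $U$ by their values on the features shared with $T$. Compute the sum for each group once, along a balanced binary tree, calling $\Reduce$ after every addition. Compute the sum in Step~3 in the same way. There are now at most $2mn$ calls, each on at most $s^2$ points. By Lemma~\ref{lem:combine}, each table contributes error at most $(1+\lceil\log_2n\rceil)\eta$. Dividing $\eta$ by $1+\lceil\log_2n\rceil$ and $\beta$ by $2$ restores the guarantee. The running time becomes
\[
n\cdot\mathrm{poly}\bigl(m,d,k,\log n,1/\epsilon,\log(1/\delta)\bigr).
\]

\medskip
\noindent\textbf{Cyclic Databases:}
Suppose we are given a tree decomposition of the schema with fractional hypertree width $w$. For each bag, join the projections of all the tables onto that bag. The result has at most $n^w$ rows~\cite{AGM}, and it can be computed in time $n^w\,\mathrm{poly}(m,d,\log n)$~\cite{NPRR}. The new tables form an acyclic database with the same join. The previous paragraph then gives a running time that is linear in $n^w$ up to logarithmic factors, as in~\cite{MPSW}.

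\end{document}
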